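\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{#1}\ }

\title{Distributional Conformal Prediction for Markov Processes Attains the Exchangeable Coverage Level up to $o(1/n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the unconditional coverage error of Markov Distributional Conformal Prediction (MDCP), a full conformal method whose score is a kernel estimate of the transition distribution. For a Markov process of order $p$, the available error bound is $n^{-2/(p+4)}$ up to logarithms. We show that the error is $O(1/n)$ for every $p$, provided the transition density is positive and Lipschitz on a compact state space. The admissible bandwidths include the usual choices. If the transition distribution is also continuously differentiable in the state, the coverage equals that of conformal prediction with exchangeable data up to $o(1/n)$. A randomized threshold then gives coverage $1-\alpha+o(1/n)$, and an example shows that this remainder cannot be made uniform over smooth processes. For arbitrary small bandwidths, and without smoothness, we obtain a bound with no bias term. All results also hold for the leave-one-out version of the method.
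\end{abstract}

\section{Introduction}

A forecast of a time series is usually reported together with a prediction interval (PI), and one wants to know how far the coverage of that interval is from its nominal level $1-\alpha$. For exchangeable data, \textit{Conformal Prediction} (CP) gives a complete answer. If $N$ scores are ranked without ties, the coverage is exactly $\lceil(1-\alpha)N\rceil/N$, however poor the fitted model may be \citep{vovk2005}. Under serial dependence this symmetry is lost.

The Model-Free approach of \citet{politis2013} transforms the data to nearly i.i.d.\ variables. For Markov processes, \citet{pan2016} did so with an estimated version of the transformation of \citet{rosenblatt1952}. \citet{cwz2021} used the probability integral transform as a conformity score and called the method Distributional Conformal Prediction (DCP). Recently, \citet{dai2026} combined these ideas in Markov DCP (MDCP) and its leave-one-out variant PMDCP. For $n$ observations of a Markov($p$) process, $N=n-p+1$ and bandwidth $h$, their main result (Theorem 3.1) bounds the unconditional coverage error by a quantity with leading term of order
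\begin{equation}\label{eq:old}
\frac{\log N}{\sqrt{Nh^p}}+h^2 .
\end{equation}
This is the uniform error of the kernel estimator, and it is never smaller than order $N^{-2/(p+4)}$. The general bound of \citet{cwz2018} for full CP with dependent data likewise contains the error in estimating an oracle score.

Faster rates are known for split CP, in which the score is not fitted to the calibration data. \citet{oliveira2024} and \citet{zheng2024} treated mixing and Markovian data. \citet{bp2026} bounded the coverage loss by $O(\log n/n)$ under geometric $\beta$-mixing, and showed that their general bound is sharp over $\beta$-mixing processes. \citet{zhai2026} obtained slower rates without mixing. Among methods that avoid splitting, \citet{jiang2026} showed that the jackknife can undercover severely under mild dependence. They proposed a leave-a-window-out modification, whose guarantee involves the stability of the fitting algorithm. These results allow much more general processes than we do, but they do not give an error of order $1/n$ for MDCP. Its score is fitted to the very observations being ranked, and one observation can move a score by order $1/(Nh^p)$, far more than the typical gap $1/N$ between scores.

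In this paper we show that neither the estimation error nor this instability affects the order of the coverage error. For a fixed smooth process, serial dependence does not even contribute a term of order $1/N$.

\subsection{Our contributions}
The following results hold for both MDCP and PMDCP.
\begin{itemize}
\item[1.] We replace \eqref{eq:old} by $C/N$, for every order $p$ and with no change to the algorithm (Theorem \ref{thm:main}).
\item[2.] When the transition distribution is continuously differentiable in the state, we prove that the coverage is $\lceil(1-\alpha)N\rceil/N+o(1/N)$ (Theorem \ref{thm:exact}). Hence the order $1/N$ is exact, and randomizing the threshold reduces the error to $o(1/N)$.
\item[3.] We identify the only term of order $1/N$ that dependence can produce, and give a sequence of smooth processes along which it persists (Proposition \ref{prop:lower}).
\item[4.] For all small bandwidths and without smoothness, we bound the error by $C\log N/(Nh^p)$ (Proposition \ref{prop:all}). This improves on \eqref{eq:old} whenever \eqref{eq:old} tends to zero.
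\end{itemize}

Section \ref{sec:method} describes the method. Section \ref{sec:theory} states the results and explains the argument. Proofs and technical lemmas are collected in the Appendix.

\subsection{Notations}
We write $c,C$ for positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$, $\alpha$, the kernels and the constants $a,b$ in the assumptions. We write $u\asymp v$ if $cv\le u\le Cv$. For $x,x'\in\mathbb{R}^p$, the relation $x\sim x'$ means $\|x-x'\|_\infty\le h$. We put $v_0=(1-\alpha)/2$ and $\tau_\sigma=1/2+\sigma v_0$ for $\sigma\in\{+,-\}$, so that $\tau_-=\alpha/2$ and $\tau_+=1-\alpha/2$.

\section{Distributional Conformal Prediction Method}\label{sec:method}

\subsection{The Markov setting}
Let $X_{t-1}=(Y_{t-1},\ldots,Y_{t-p})^\top$ and $F(y|x)=\PP(Y_t\le y\mid X_{t-1}=x)$. The state space is a compact interval, rescaled to $[0,1]$. For some $b\in(0,1)$, we assume the following.
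\begin{itemize}
\item[A1] $\{Y_t\}_{t\in\mathbb{Z}}$ is a strictly stationary Markov process of order $p$ on $[0,1]$, and its transition density satisfies $b\le f(y|x)\le 1/b$.
\item[A2] $f$ is Lipschitz on $[0,1]^{p+1}$ with constant $1/b$.
\end{itemize}
Under A1, the oracle scores $V_t=|F(Y_t|X_{t-1})-1/2|$ are i.i.d.\ Uniform$(0,1/2)$, and $V_t$ is independent of $(Y_s)_{s<t}$.

We label the $n=N+p-1$ observations $Y_{1-p},\ldots,Y_{N-1}$, so that $Y_N$ is the value to be predicted. The augmented sample consists of the pairs $Z_t=(X_{t-1},Y_t)$ for $t\in I=\{1,\ldots,N\}$.

\subsection{MDCP and PMDCP}
Let $w$ be a kernel density, $K$ a distribution function, and $h,h_0$ deterministic bandwidths. Put $W(v)=\prod_{l=1}^pw(v_l)$ and $\omega_i(x)=W((X_{i-1}-x)/h)$. For $A\subseteq I$, define
\[
D_A(x)=\sum_{i\in A}\omega_i(x),\qquad
\hat F_A(y|x)=\frac{1}{D_A(x)}\sum_{i\in A}\omega_i(x)K\Big(\frac{y-Y_i}{h_0}\Big),\qquad
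\hat f_A=\partial_y\hat F_A,
\]
with $\hat F_A=1/2$ if $D_A=0$. For $t\in I$, the transformed value is
\[
U_t^A=\hat F_A(Y_t|X_{t-1})\ \text{ for MDCP},\qquad
U_t^A=\hat F_{A\setminus\{t\}}(Y_t|X_{t-1})\ \text{ for PMDCP}.
\]
The score is $S_t^A=|U_t^A-1/2|$, and its rank is $R_t^A=\#\{j\in A:S_j^A<S_t^A\}$. We omit the superscript when $A=I$.

The method puts a candidate $y$ in place of $Y_N$, computes $\hat p(y)=N^{-1}\#\{t\in I:S_t\ge S_N\}$, and returns
\[
\hat C_{1-\alpha}=\{y\in[0,1]:\hat p(y)>\alpha\}.
\]
As in the proofs of \citet{dai2026}, every point of the state space is a candidate. Consequently
\begin{equation}\label{eq:rank}
\{Y_N\in\hat C_{1-\alpha}\}=\{R_N<k\},\qquad k=\lceil(1-\alpha)N\rceil .
\end{equation}
In the manner of smoothed CP \citep{vovk2005}, we also consider $\hat C^{\,\mathrm{rand}}_{1-\alpha}=\{y:\hat p(y)>\alpha+\xi/N\}$, where $\xi$ is an independent Uniform$(0,1)$ variable.

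\section{Coverage Accuracy of PIs}\label{sec:theory}

We impose the following conditions on the kernels and the bandwidths.
\begin{itemize}
\item[A3] $w$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$. $K$ is a twice continuously differentiable distribution function with mean zero and finite variance, and $K'(z)+|K''(z)|\le C/(1+z^2)$.
\item[A4] For some $a\in(0,1)$, we have $h\le N^{-a}$, $h_0\le h/b$ and $Nh^{p+1}h_0\ge N^a$.
\end{itemize}

\begin{remark}[Comparison of assumptions]
\citet{dai2026} assume a bounded state space, positive densities, and two continuous derivatives in $x$ of $F$ and of the marginal density. Their proof also uses bounds on $\partial_yf$ and on the second $x$-derivatives of the joint density. Together these conditions imply A1, A2 and the extra hypothesis of Theorem \ref{thm:exact}. The tail bound in A3 is an added requirement; it holds for normal and logistic $K$. Assumption A4 is narrower than their bandwidth condition. It allows $h_0\asymp h\asymp N^{-s}$ for all $0<s<1/(p+2)$, and also their recommended choice $h\asymp N^{-1/(p+4)}$, $h_0\asymp h^2$. Proposition \ref{prop:all} covers the remaining bandwidths.
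\end{remark}

The first ingredient says that neighboring values of the test rank are almost equally likely.

\begin{lemma}\label{lem:flat}
Under A1 to A4, for all integers $r$ with $|r-k|\le2\lceil N^{2a/3}\rceil$,
\[
|\PP(R_N=r)-\PP(R_N=r+1)|\le CN^{-1-11a/6}.
\]
\end{lemma}

For $1\le i\le p$ and $z\in[0,1]^i$, let $\bar z\in[0,1]^p$ consist of the first $p$ terms of the periodic sequence $z_1,\ldots,z_i,z_1,\ldots$. Define
\[
\rho_\alpha(\eta)=\sum_{\sigma=\pm}\sum_{i=1}^p\mathrm{Leb}\{z\in[0,1]^i:|F(z_i|\bar z)-\tau_\sigma|\le\eta\}\le2p .
\]
For $p=1$, this measures the set of states that lie close to an endpoint of their own oracle PI.

\begin{theorem}[Finite sample unconditional coverage]\label{thm:main}
Under A1 to A4, for each $\alpha\in(0,1)$, both MDCP and PMDCP satisfy
\[
\Big|\PP(Y_N\in\hat C_{1-\alpha})-\frac{\lceil(1-\alpha)N\rceil}{N}\Big|\le\frac CN\big\{\rho_\alpha(Ch)+N^{-a/2}\big\}.
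\]
In particular, $|\PP(Y_N\in\hat C_{1-\alpha})-(1-\alpha)|\le C/N$.
\end{theorem}

\begin{remark}
A distribution function is differentiable almost everywhere. So for a fixed process, $\rho_\alpha(\eta)=O(\eta)$ for almost every $\alpha$, and the first bound is then $O(N^{-1-a/2})$. Also, $\hat C_{1-\alpha}$ is an interval outside an event whose probability decays faster than any power of $N$; see Lemma \ref{lem:rigid}(d). The theorem therefore also applies to the convex hull of $\hat C_{1-\alpha}$.
\end{remark}

With one continuous derivative, no level $\alpha$ produces a term of order $1/N$.

\begin{theorem}[Coverage to first order]\label{thm:exact}
Fix a process satisfying A1 and A2 for which $F(y|\cdot)$ is continuously differentiable on $[0,1]^p$ for each $y$. Under A3 and A4, for every $\alpha\in(0,1)$, both MDCP and PMDCP satisfy
\[
\PP(Y_N\in\hat C_{1-\alpha})=\frac{\lceil(1-\alpha)N\rceil}{N}+o\Big(\frac1N\Big).
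\]
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:exact},
\[
\limsup_{N\to\infty}N|\PP(Y_N\in\hat C_{1-\alpha})-(1-\alpha)|\ge\frac12,
\qquad
\PP(Y_N\in\hat C^{\,\mathrm{rand}}_{1-\alpha})=1-\alpha+o\Big(\frac1N\Big).
\]
\end{corollary}

\begin{remark}[Method of proof and its sources]
Without ties, exactly $k$ of the $N$ ranks are below $k$, so it suffices to compare $R_N$ with a typical $R_t$. Following \citet{bp2026}, we delete a short block and interchange the two remaining stretches of the series. Combining such a deletion with stability of the fit is the approach of \citet{jiang2026}. These two ideas lead to Proposition \ref{prop:all} below.

For the theorems, we compute the mean effect of the deletion. Lemma \ref{lem:flat} lets us replace $\one\{R_N<k\}$ by a smooth function of the rank. We expand it using nested neighborhoods, as in Stein's method for local dependence \citep{chen2004}. The deleted block contributes its own scores, moves other scores across the threshold, and moves the score at time $t$. Each effect is nearly centered, because $F(Y_i|X_{i-1})$ is uniform given the past. What remains comes from paths that return within $p$ steps to within $h$ of their starting state. This is the origin of $\rho_\alpha$.
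\end{remark}

The next result shows that $\rho_\alpha$ cannot be dropped from Theorem \ref{thm:main}. The worst-case error thus has order $1/N$ even after randomization.

\begin{proposition}[The uniform rate]\label{prop:lower}
Let $p=1$, fix $\alpha\in(0,1)$, and assume A3 and A4. There are transition densities $f_N$, satisfying A1 and A2 with a common $b$ and having derivatives of each order bounded uniformly in $N$, such that
\[
N\{\PP(Y_N\in\hat C_{1-\alpha})-k/N\}\quad\text{and}\quad N\{\PP(Y_N\in\hat C^{\,\mathrm{rand}}_{1-\alpha})-(1-\alpha)\}
\]
converge to the same strictly negative limit.
\end{proposition}

Our last result needs neither A2 nor A4.

\begin{proposition}[Arbitrary bandwidths]\label{prop:all}
Under A1 and A3, for all $h,h_0\in(0,c]$, both MDCP and PMDCP satisfy
\[
|\PP(Y_N\in\hat C_{1-\alpha})-(1-\alpha)|\le\frac{C\log N}{Nh^p}.
\]
\end{proposition}

\begin{remark}
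All of these statements concern unconditional coverage. We make no claim of a similar rate for coverage conditional on the last state, for cross-validated bandwidths, or for unbounded state spaces.
\end{remark}

\appendix
\section{Proofs in Section \ref{sec:theory}}

Except in Section \ref{app:all}, A1 to A4 are in force and $N$ is large. We allow $k$ to be any integer with $|k-(1-\alpha)N|\le1$. The lemmas in Section \ref{app:lemmas} are proved in order and do not rely on the theorems.

\paragraph{Scales.} Put
\[
\eps=\frac1{Nh^p},\qquad\gamma=\frac{\eps}{h_0},\qquad\theta=N^{-a},\qquad m=\lceil N^{2a/3}\rceil,\qquad L=\lceil N^\kappa\rceil .
\]
By A4,
\begin{equation}\label{eq:scales}
h\le\theta,\qquad\gamma\le h\theta,\qquad\eps\le Ch^2\theta,\qquad\eps/h\le C\gamma,\qquad m/N\le\eps,\qquad h\ge cN^{-1/3}.
\end{equation}
We write $\Ot(u)$ for a quantity bounded in absolute value by $CL^{C_*}u$, where $C_*$ is an absolute constant that does not depend on $\kappa$. Finitely many such exponents occur. We fix $\kappa>0$ so small that $L^{C_*}\le N^{a/6}$ for all of them.

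An event is \emph{negligible} if its probability is $O(N^{-D})$ for every $D$. Its complement then holds \emph{with overwhelming probability} (w.o.p.). All variables whose expectations we take are bounded by a power of $N$, so we discard negligible events without comment.

\paragraph{Cores.} For a set $T_0$ of at most three integers, the \emph{core} is
\[
H=H(T_0)=\{j\in I:|j-s|>3L\text{ for all }s\in T_0\}.
\]
Given a core, let $q$ be the $k$th smallest of $S_j^H$, $j\in H$, and set
\[
J_j^\sigma=\frac{\one\{|U_j^H-1/2-\sigma q|\le\eps\}}{2\eps},\qquad
d_{j,i}=\frac{\omega_i(X_{j-1})}{\max\{D_H(X_{j-1}),1\}}\Big\{K\Big(\frac{Y_j-Y_i}{h_0}\Big)-U_j^H\Big\}.
\]
The weight $J_j^\sigma$ places the $j$th score at the threshold, and $d_{j,i}$ is the linearized effect of $Z_i$ on $U_j$. With the core $H(\{t\})$, define
\begin{equation}\label{eq:Gamma}
\Gamma_t=\sum_{\sigma=\pm}\sigma\sum_{i=1}^p\EE[J_t^\sigma d_{t,t+i}].
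\end{equation}

\paragraph{Centering.} Let $e<i\le e+L$, and let $\cF_i$ be generated by the $Y_s$ with $s<i$ or $s>e+2L$. By Lemma \ref{lem:chain}(b), the conditional density of $Y_i$ given $\cF_i$ is $f(\cdot|X_{i-1})\{1+O(\varrho^L)\}$, where $\varrho<1$. If $Z_j$ and the pairs of the core are $\cF_i$-measurable, it follows that
\begin{equation}\label{eq:center}
\EE(d_{j,i}|\cF_i)=\frac{\omega_i(X_{j-1})}{\max\{D_H(X_{j-1}),1\}}
\Big\{\int F(Y_j-h_0u|X_{i-1})K'(u)\,du-U_j^H+O(\varrho^L)\Big\}.
\end{equation}
By A2 and Lemma \ref{lem:rigid}(a), w.o.p.
\begin{equation}\label{eq:center2}
|\EE(d_{j,i}|\cF_i)|\le C\eps h\,\one\{X_{i-1}\sim X_{j-1}\}.
\end{equation}

\paragraph{A smooth cutoff.} Fix a smooth nonincreasing function $\phi_0$ that equals $1$ on $(-\infty,-1]$ and satisfies $\phi_0(u)+\phi_0(-u)=1$. Let $\phi(r)=\phi_0((r-k+1/2)/m)$. Then $|\phi'|\le C/m$, $|\phi''|\le C/m^2$ and $\sum_{r=0}^{N-1}\phi(r)=k$.

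\subsection{Proof of Theorem \ref{thm:main}}

\step{Step 1. Smooth the indicator.}
The function $\phi(r)-\one\{r<k\}$ sums to zero over the integers and vanishes for $|r-k|>m$. Lemma \ref{lem:flat} therefore gives
\[
|\EE\phi(R_N)-\PP(R_N<k)|\le\sum_{|r-k|\le m}|\PP(R_N=r)-\PP(R_N=k)|\le Cm^2N^{-1-11a/6}\le CN^{-1-a/2}.
\]

\step{Step 2. Compare time $N$ with time $t$.}
Let $3L<t\le N-L$, and put
\[
A=I\setminus\{t+1,\ldots,t+L\},\qquad A'=I\setminus\{N-t-L+1,\ldots,N-t\}.
\]
Each set consists of a stretch of length $t$ and a stretch of length $N-t-L$. The stretch of length $t$ ends at $t$ in $A$ and at $N$ in $A'$. By Lemma \ref{lem:chain}(b), the two stretches are independent up to $O(\varrho^L)$ in total variation. The process is stationary and the estimator is symmetric in the pairs. Hence the laws of $R_t^A$ and $R_N^{A'}$ differ by $O(\varrho^L)$. Applying Lemma \ref{lem:block} to each set gives
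\[
\EE\phi(R_N)-\EE\phi(R_t)=\Gamma_t+\Ot(1/(mN)).
\]

For every $t$, Lemma \ref{lem:rigid}(a),(c) shows that w.o.p.\ $\phi(R_t)=1$ if $V_t<v_0-Ch$ and $\phi(R_t)=0$ if $V_t>v_0+Ch$. So $\EE\phi(R_N)-\EE\phi(R_t)=O(h)$ for the remaining $4L$ values of $t$. Finally, $\sum_t\phi(R_t)=k$ w.o.p., by Lemma \ref{lem:rigid}(d). Averaging over $t$ and using Step 1, we obtain
\begin{equation}\label{eq:expansion}
\PP(R_N<k)-\frac kN=\frac1N\sum_{3L<t\le N-L}\Gamma_t+O(N^{-1-a/2}).
\end{equation}

\step{Step 3. Bound $\Gamma_t$.}
Fix $\sigma$ and $1\le i\le p$. By \eqref{eq:center2} with $e=t$, up to a negligible error,
\begin{equation}\label{eq:res}
|\EE[J_t^\sigma d_{t,t+i}]|\le C\eps h\,\EE[J_t^\sigma\one\{X_{t+i-1}\sim X_{t-1}\}].
\end{equation}
Introduce the coordinates
\begin{equation}\label{eq:coords}
z=(Y_{t-1},\ldots,Y_{t-i}),\qquad v=(X_{t+i-1}-X_{t-1})/h,\qquad v'=(v_l)_{l\ne i}.
\end{equation}
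The variables $Y_{t-p},\ldots,Y_{t-1},Y_{t+1},\ldots,Y_{t+i-1}$ are a linear function of $(z,v')$, with Jacobian $h^{p-1}$. Moreover $v_i=(Y_t-z_i)/h$, and $X_{t-1}=\bar z+hMv'$ for a fixed matrix $M$.

If $J_t^\sigma\ne0$, then $|F(Y_t|X_{t-1})-\tau_\sigma|\le Ch$ by Lemma \ref{lem:rigid}(a),(c). If also $\|v\|_\infty\le1$, then $|F(z_i|\bar z)-\tau_\sigma|\le Ch$. This last condition, together with $\|v'\|_\infty\le1$, does not involve $Y_t$ and has probability at most $Ch^{p-1}\rho_\alpha(Ch)$. Given all variables except $Y_t$, the mean of $J_t^\sigma$ is at most $C$, by Lemma \ref{lem:local}(b). Therefore
\[
|\Gamma_t|\le C\eps h^p\rho_\alpha(Ch)+O(N^{-2})=C\rho_\alpha(Ch)/N+O(N^{-2}).
\]
With \eqref{eq:rank} and \eqref{eq:expansion}, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:exact} and Corollary \ref{cor}}

By A2, $\nabla_xF(y|x)$ is Lipschitz in $y$ uniformly in $x$, so it is uniformly continuous on $[0,1]^{p+1}$. Define $Q_\sigma(x)$ by $F(Q_\sigma(x)|x)=\tau_\sigma$. This function is continuously differentiable and bounded away from $0$ and $1$.

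We evaluate each term of \eqref{eq:Gamma} in the coordinates \eqref{eq:coords}. All errors below are uniform in $t$. By the argument following \eqref{eq:res}, values of $z$ outside $\mathcal Z_h=[(p+1)h,1-(p+1)h]^i$ contribute $O(h/N)$.

Suppose that $z\in\mathcal Z_h$, $\|v\|_\infty\le1$ and $J_t^\sigma\ne0$. Then $x=X_{t-1}$ lies in $[h,1-h]^p$, and $Y_t$ is bounded away from $0$ and $1$. By Lemma \ref{lem:rigid}(a),(c), the conclusions of Lemma \ref{lem:kernel}(c) hold for the core as well. Thus
\[
\eps D_H(x)=\pi(x)+o(1),\qquad U_t^H=F(Y_t|x)+o(h),\qquad Y_t=Q_\sigma(x)+o(h).
\]
Since $\hat f_H=f+o(1)$, the integral of $J_t^\sigma f(Y_t|x)$ over $Y_t$ is $1+o(1)$. Since $K$ has mean zero and finite variance, the integral in \eqref{eq:center} is $F(Y_t|x+hv)+O(h_0^2)$. Hence
\[
\EE(d_{t,t+i}|\cF_{t+i})=\frac{\eps h}{\pi(x)}W(v)\big\{\nabla_xF(z_i|\bar z)^\top v+o(1)\big\}.
\]

By Lemma \ref{lem:chain}(b), the density of $(Y_{t-p},\ldots,Y_{t+i-1})$ given the pairs of the core is
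\[
\{1+o(1)\}\,\pi(x)f(Y_t|x)\prod_{l=1}^{i-1}f(Y_{t+l}|X_{t+l-1}).
\]
When $\|v\|_\infty\le1$, the last product is $P_i(z)+O(h)$, where $P_i(z)$ is its value at $v=0$. We now integrate over $Y_t$, using that $v\mapsto W(v)v$ is Lipschitz and that $N\eps h^p=1$. This gives
\begin{equation}\label{eq:limit}
N\,\EE[J_t^\sigma d_{t,t+i}]=\int_{\mathcal Z_h}\int_{[-1,1]^{p-1}}P_i(z)W(v)\nabla_xF(z_i|\bar z)^\top v\,dv'\,dz+o(1),
\end{equation}
where now $v_i=\{Q_\sigma(\bar z+hMv')-z_i\}/h$. For $p=1$ the inner integral is absent.

The integrand is bounded. If $Q_\sigma(\bar z)\ne z_i$, then $|v_i|\to\infty$ and the integrand is eventually zero. If $Q_\sigma(\bar z)=z_i$, then $v_i\to\nabla Q_\sigma(\bar z)^\top Mv'$, so the limit of $v$ is linear in $v'$. Since $W$ is even, the limiting integrand is odd in $v'$, and its integral is zero. For $p=1$ the limit of $v$ is itself zero. Dominated convergence gives $\sup_tN|\Gamma_t|\to0$, and \eqref{eq:expansion} proves the theorem.

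For the corollary, note that $\lceil(1-\alpha)N\rceil-(1-\alpha)N$ is the fractional part of $\alpha N$, whose upper limit is at least $1/2$. Also, $Y_N\in\hat C^{\,\mathrm{rand}}_{1-\alpha}$ if and only if $R_N<k_\xi=\lceil(1-\alpha)N-\xi\rceil$. We have $|k_\xi-(1-\alpha)N|\le1$ and $\EE k_\xi=(1-\alpha)N$. It remains to apply the result just proved to each possible value of $k_\xi$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Write $\tau=\tau_+$. Choose $v_*>0$ with $w(v_*)>0$, and put $\delta=v_*h$. For a small $\eta>0$, let $\beta:\mathbb{R}\to[0,1]$ be a smooth function that equals $1$ exactly on $[\tau-\eta,\tau+\eta]$ and vanishes outside $[\tau-2\eta,\tau+2\eta]\subset(\tau_-,1)$. Define
\[
F_N(y|x)=y+c_N(x)y(1-y),\qquad c_N(x)=\beta(x)\frac{\tau-x-\delta}{(x+\delta)(1-x-\delta)},
\]
with $c_N=0$ where $\beta=0$. For small $\eta$ and large $N$, we have $|c_N|\le1/2$. The density $f_N$ then lies in $[1/2,3/2]$, and its derivatives of each order are uniformly bounded.

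The remainder in \eqref{eq:limit} depends on the process only through $b$ and the modulus of continuity of $\nabla_xF$. So \eqref{eq:expansion} and \eqref{eq:limit} give
\[
N\Big\{\PP(R_N<k)-\frac kN\Big\}=\sum_\sigma\sigma\int_0^1w(v_\sigma(z))\,v_\sigma(z)\,(\partial_xF_N)(z|z)\,dz+o(1),
\]
where $v_\sigma(z)=\{Q_\sigma(z)-z\}/h$.

Let $F_\infty$ correspond to $\delta=0$, so that $F_\infty(z|z)=z+\beta(z)(\tau-z)$. This equals $\tau_-$ only at $z=\tau_-$, and equals $\tau$ exactly when $|z-\tau|\le\eta$. Wherever $F_\infty(z|z)\ne\tau_\sigma$, the integrand is eventually zero. For $|z-\tau|<\eta$ we have $v_+(z)=v_*$, and differentiating $F_\infty(z|z)=\tau$ gives $(\partial_xF_\infty)(z|z)=-f_\infty(z|z)$. The limit is therefore
\[
-v_*w(v_*)\int_{\tau-\eta}^{\tau+\eta}f_\infty(z|z)\,dz<0 .
\]
Averaging over $k=k_\xi$ gives the randomized statement. \qed

\subsection{Proof of Proposition \ref{prop:all}}\label{app:all}

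In this proof only, take $L=\lceil C\log N\rceil$ with $L\ge2p$ and $\varrho^L\le1/N$. We may assume that $L\eps$ is smaller than a fixed constant, since otherwise the claim is trivial.

By Lemma \ref{lem:kernel}(a) and the observation following it, the following holds with probability $1-O(1/N)$. For every $x$, we have $D_I(x)\asymp1/\eps$, and the weights $\omega_i(x)/D_I(x)$ placed at the points $Y_i$ give each interval $G\subseteq[0,1]$ mass at least $c|G|-CL\eps$. The distribution $K$ has mass on both sides of zero, and $h_0$ is small. Convolving with it therefore gives
\begin{equation}\label{eq:growth}
\hat F_I(y'|x)-\hat F_I(y|x)\ge c(y'-y)-CL\eps,\qquad0\le y<y'\le1 .
\end{equation}
Deleting at most $L+2$ pairs changes the estimator by at most $CL\eps$, and so preserves \eqref{eq:growth}.

Fix $t\in I$, and consider the two choices
\[
(s,A)=(t,\ I\setminus\{t,\ldots,t+L\}),\qquad(s,A)=(N,\ I\setminus\{N-t-L+1,\ldots,N-t,N\}).
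\]
Let $q_r^A$ be the $r$th smallest of $S_j^A$, $j\in A$, and let $q_{r,s}$ be the $r$th smallest of $S_j$, $j\ne s$. Order statistics with indices out of range are $\pm\infty$. On the event above,
\[
|S_s-S_s^A|\le CL\eps,\qquad q^A_{r-L}-CL\eps\le q_{r,s}\le q_r^A+CL\eps .
\]
The pairs indexed by $A$ do not contain $Y_s$. By \eqref{eq:growth} and Lemma \ref{lem:chain}(a), $\PP(|S_s^A-q_r^A|\le CL\eps)=O(L\eps)$. As in Step 2 of the proof of Theorem \ref{thm:main}, $\PP(S_s^A\le q_r^A)$ is the same for both choices up to $O(1/N)$. It follows that
\[
\PP(S_t\le q_{k-L,t})-CL\eps\le\PP(S_N\le q_{k,N})\le\PP(S_t<q_{k+L,t})+CL\eps .
\]
The middle term is $\PP(R_N<k)$. Whether or not there are ties, at least $k-L$ indices $t$ satisfy the event on the left, and at most $k+L$ satisfy the event on the right. Averaging over $t$ completes the proof. \qed

\subsection{Technical Lemmas}\label{app:lemmas}

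We use the Poincar\'e--Miranda theorem \citep{kulpa1997} in the following form. Let $G:[0,1]^r\to\mathbb{R}^r$ be continuous. If, for every $j$, $G_j\le u_j$ on the face $y_j=0$ and $G_j\ge u_j$ on the face $y_j=1$, then $G$ takes the value $u$.

\begin{lemma}[The process]\label{lem:chain}
Assume A1.
\begin{itemize}
\item[(a)] Given all other variables, any $r$ of the $Y_t$ have a joint density between $C^{-r}$ and $C^r$. Two variables more than $p$ apart are conditionally independent given the others. Under A2, the conditional density of a single variable is $C$-Lipschitz.
\item[(b)] $X_t$ has a density $\pi\asymp1$, which is Lipschitz under A2. There is $\varrho<1$ such that, for $l\ge p$, the joint law of $(Y_s)_{s\le t}$ and $(Y_s)_{s>t+l}$ has density $1+O(\varrho^l)$ with respect to the product of its marginals.
\end{itemize}
\end{lemma}

\begin{proof}
The density in (a) is proportional to the product of the at most $r(p+1)$ factors $f(Y_i|X_{i-1})$ that contain the chosen variables. This gives all three claims.

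The $p$-step transition density of $\{X_t\}$ is a product of $p$ such factors, so it lies between $b^p$ and $b^{-p}$. This gives the claims about $\pi$. By Doeblin's condition, the transition laws converge to $\pi$ geometrically in total variation, uniformly in the initial state. One more $p$-step transition turns this into uniform convergence of the densities. The Markov property then gives (b).
\end{proof}

\begin{lemma}[The kernel estimator]\label{lem:kernel}\leavevmode
\begin{itemize}
\item[(a)] Under A1, for every $D$ there is $C_D$ such that, with probability $1-O(N^{-D})$, every axis-parallel box $G\subseteq[0,1]^{p+1}$ of volume $|G|\ge C_D\log N/N$ contains between $cN|G|$ and $CN|G|$ of the pairs.
\item[(b)] Under A1 to A4, w.o.p., for all $(x,y)\in[0,1]^{p+1}$,
\begin{equation}\label{eq:regular}
\begin{gathered}
D_I\asymp1/\eps,\qquad\#\{i\in I:X_{i-1}\sim x\}\le C/\eps,\\
\hat f_I\asymp1,\qquad|\partial_y\hat f_I|\le C/h_0,\qquad|\hat F_I-F|\le Ch .
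\end{gathered}
\end{equation}
\item[(c)] Suppose in addition that $\nabla_xF$ is continuous, and fix $\eta>0$. W.o.p., uniformly on $[h,1-h]^p\times[\eta,1-\eta]$,
\[
\eps D_I=\pi+o(1),\qquad\hat f_I=f+o(1),\qquad\hat F_I=F+o(h),
\]
and the $k$th smallest score is $v_0+o(h)$. The remainders are bounded by deterministic sequences.
\end{itemize}
\end{lemma}

Observe that $w\ge c$ on some interval of positive numbers and on its mirror image. So for each $x\in[0,1]^p$ there is a cube of side $ch$ inside $[0,1]^p$ such that $\omega_i(x)\ge c$ whenever $X_{i-1}$ lies in that cube.

\begin{proof}
(a) Within a residue class modulo $p+1$, the conditional probability of $Z_t\in G$ given the earlier members lies between $b^{p+1}|G|$ and $b^{-p-1}|G|$. Apply the Chernoff bound in each class, and take a union bound over boxes with vertices on the grid of mesh $N^{-2}$. Every box in question lies between two grid boxes of comparable volume.

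(b) Since $Nh^ph_0\ge N^a$, part (a) applies w.o.p.\ to boxes with $p$ sides of order $h$ and one side of order $h_0$. Summing over such boxes and using the tail bound in A3 gives the upper bounds on $D_I$, the count, $\hat f_I$ and $|\partial_y\hat f_I|$. The lower bounds follow from the observation above, because $K'\ge c$ on an interval on each side of zero.

For the last bound, split $I$ into residue classes modulo $L$. By Lemma \ref{lem:chain}(b), each class is within $O(N\varrho^L)$ of an i.i.d.\ sample in total variation. Apply Bernstein's inequality in each class, on a polynomially fine grid of points $(x,y)$. It follows that, w.o.p.\ and uniformly, $\eps D_I$ and $\eps D_I\hat F_I$ are within $\Ot(\eps^{1/2})=o(h)$ of their means, and $\eps D_I\hat f_I$ is within $\Ot(\gamma^{1/2})=o(1)$ of its mean. With $\pi=0$ outside the cube,
\[
\eps\,\EE[D_I(\hat F_I-F)]=\iint W(v)\pi(x+hv)\{F(y-h_0u|x+hv)-F(y|x)\}K'(u)\,du\,dv=O(h).
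\]
This proves (b).

(c) In the interior, the linear terms in the last integral vanish because both kernels have mean zero. The integral is then $o(h)$. The means of $\eps D_I$ and $\eps D_I\hat f_I$ converge uniformly to $\pi$ and $\pi f$. This proves the three expansions.

For the order statistic, (b) gives $|S_t-V_t|\le Ch$ for all $t$. If $|V_t-v_0|\le2Ch$, then $Y_t$ is bounded away from $0$ and $1$, so $|S_t-V_t|=o(h)$ unless $X_{t-1}\notin[h,1-h]^p$. An index satisfies both $|V_t-v_0|\le2Ch$ and $X_{t-1}\notin[h,1-h]^p$ with probability $O(h^2)$. By the same splitting, there are w.o.p.\ only $O(Nh^2)+\Ot(N^{1/2})=o(Nh)$ such indices. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, the empirical distribution function of the $V_t$ is w.o.p.\ within $\Ot(N^{-1/2})=o(h)$ of the uniform one. The claim follows.
\end{proof}

A \emph{variation} of the sample is obtained by giving arbitrary new values in $[0,1]$ to at most $L$ of the $Y_t$, and then deleting at most $20L$ pairs. Its estimator and scores are computed from the remaining pairs.

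\begin{lemma}[Rigidity of the scores]\label{lem:rigid}
There is an event $\cE$ of overwhelming probability on which the following statements hold simultaneously for all variations.
\begin{itemize}
\item[(a)] The bounds \eqref{eq:regular} hold. The functions $\hat F$ and $\hat f$ differ from the original ones by at most $CL\eps$ and $CL\gamma$, respectively.
\item[(b)] For each $v$, the indicator $\one\{S_j<v\}$ changes for at most $L^5$ of the remaining indices $j$.
\item[(c)] Let $|r-k|\le3m$ and $|r'-k|\le3m$. The $r$th smallest score of a variation is $v_0+O(h)$. It differs from the $r'$th smallest score of any other variation by at most $CL^{11}(1+|r-r'|)/N$.
\item[(d)] The original scores are distinct, and $\hat C_{1-\alpha}$ is an interval.
\end{itemize}
\end{lemma}

We often condition on the $\sigma$-field $\cG$ generated by all but one or two of the $Y_t$. We then work on the $\cG$-measurable event $\{\PP(\cE|\cG)>0\}$, which holds w.o.p. On this event, \emph{every} value of the free variables yields a variation of a sample in $\cE$. Thus (a) to (c) are available over the whole range of integration.

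\begin{proof}
\step{Step 1. Part (a) and derivative bounds.}
A variation affects $O(L)$ terms of each kernel sum, and the denominator has order $1/\eps$. So (a) follows from \eqref{eq:regular}.

A variable $Y_t$ enters at most $p+1$ terms of the sums defining $\hat F$, and each term is $C/h_0$-Lipschitz in it. Differentiating the ratio gives, almost everywhere and for any variation,
\begin{equation}\label{eq:deriv}
\begin{gathered}
\frac{\partial U_t^A}{\partial Y_t}=\hat f_A(Y_t|X_{t-1})+O(\gamma),\qquad\|\nabla_x\hat F_A\|\le C/h,\\
\frac{\partial U_j^A}{\partial Y_t}=O(\gamma)\quad\text{for }j\notin\{t,\ldots,t+p\}.
\end{gathered}
\end{equation}

\step{Step 2. Part (b).}
Partition the range of $(X_{j-1},S_j)$ into cells, each a cube of side $h$ times an interval of length $L^2\eps$. We claim that w.o.p.\ every cell contains at most $L^3$ indices.

Fix a cell, an integer $r$, and $r$ distinct indices in one residue class modulo $p+1$. Their pairs consist of disjoint sets of variables. Let $A$ index the pairs that contain none of these variables. On the event in (a), $|S_j-S_j^A|\le CL\eps$ and $\hat f_A\ge c$. If all $r$ indices fall in the cell, each of their pairs therefore lies in a set of volume at most $Ch^pL^2\eps=CL^2/N$ determined by the other variables. By Lemma \ref{lem:chain}(a), this has probability at most $(CL^2/N)^r$.

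On the event in (a), the $r$th factorial moment of the count in the class is thus at most $(CL^2)^r$. So the count exceeds $L^3/(p+1)$ with probability $O(L^{-r})$. Since $r$ is arbitrary, a union bound proves the claim.

A variation alters or deletes $O(L)$ pairs. The score of any other pair $Z_j$ changes only if $X_{j-1}$ is within $h$ of the old or new state of one of them, and then by at most $CL\eps$. The indices whose indicator changes thus belong to altered pairs or to one of $O(L)$ cells. This proves (b).

\step{Step 3. Part (c).}
Fix a closed neighborhood of $v_0$ inside $(0,1/2)$, and an interval $G=[v,v+L^6/N)$ in it. Let $\cE_G$ be the event that (a) and (b) hold and $G$ contains no score.

Take a set $T\subset I$ of $r$ indices that are pairwise more than $p$ apart, with $r$ fixed. Resample $Y_T=(Y_t)_{t\in T}$ from its conditional law given the other variables. This preserves the law of the sample. On $\cE_G$, the map $Y_T\mapsto(U_t)_{t\in T}$ is $C$-Lipschitz by \eqref{eq:deriv}. By (a), $U_t\le Ch$ when $Y_t=0$, and $U_t\ge1-Ch$ when $Y_t=1$. The Poincar\'e--Miranda theorem gives a value of $Y_T$ at which all $r$ scores equal the midpoint of $G$.

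By Lemma \ref{lem:chain}(a), all $r$ new scores therefore fall in $G$ with conditional probability at least $(cL^6/N)^r$. By (b), the new sample has at most $2L^5$ scores in $G$. Hence
\[
\PP(\cE_G)(cL^6/N)^r\le\PP\big(S_t\in G\text{ for all }t\in T,\ \#\{j:S_j\in G\}\le2L^5\big).
\]
The number of sets $T$ has order $N^r$, and the sum of the right side over $T$ is at most $(2L^5)^r$. So $\PP(\cE_G)=O(L^{-r})$ for every $r$.

By a union bound, w.o.p.\ consecutive scores near $v_0$ are at most $2L^6/N$ apart. By (b), the $r$th smallest score of a variation lies between the original order statistics with indices $r\pm2L^5$. For $|r-k|\le3m$, these are $v_0+O(h)$, by $|S_t-V_t|\le Ch$ and the DKW inequality. This proves (c).

\step{Step 4. Part (d).}
Let $s<t$, and vary only $Y_t$. By \eqref{eq:deriv}, $U_t-S_s$ and $U_t+S_s$ are strictly increasing. So at most two values of $Y_t$ give $S_s=S_t$, and on the event in (a) ties have probability zero. The same monotonicity holds for $t=N$ when $S_s$ is replaced by the $k$th smallest of $S_1,\ldots,S_{N-1}$. This shows that $\hat C_{1-\alpha}$ is an interval.
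\end{proof}

Put $\lambda=L^{13}\eps$. The next lemma describes one or two scores near the threshold.

\begin{lemma}[Local law at the threshold]\label{lem:local}
Let $H=H(T_0)$. Let $T\subseteq T_0\cap I$ consist of one index, or of two indices more than $p$ apart, and let $\cG$ be generated by $(Y_s)_{s\notin T}$. For $\sigma\in\{\pm\}^T$, put
\[
\Xi_\sigma=\prod_{t\in T}\big[\tfrac12+\sigma_tq-\lambda,\ \tfrac12+\sigma_tq+\lambda\big],\qquad g_\sigma=\EE\Big[\prod_{t\in T}J_t^{\sigma_t}\Big|\cG\Big],
\]
and define $y^\sigma=(y_t^\sigma)_{t\in T}$ by $\hat F_H(y_t^\sigma|X_{t-1})=1/2+\sigma_tq$. Let $A,A'\subseteq I$ each omit at most $20L$ indices. Outside a negligible $\cG$-measurable event, the following hold.
\begin{itemize}
\item[(a)] The map $Y_T\mapsto U_T^A$ and its inverse are $C$-Lipschitz, and its range contains $\Xi_\sigma$. On the preimage of $\Xi_\sigma$, we have $Y_T=y^\sigma+\Ot(\eps)$. This preimage contains $y^\sigma$ and the support of $\prod_tJ_t^{\sigma_t}$.
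\item[(b)] We have $g_\sigma\asymp1$, and the conditional density of $U_T^A$ given $\cG$ is $g_\sigma+\Ot(\gamma)$ on $\Xi_\sigma$.
\item[(c)] Let $j\in I\setminus T$ be within distance $p$ of $T_0$. Outside a further $\cG$-measurable event of probability $\Ot(\gamma)$, we have $|S_j^{A'}-q|>\lambda$ whenever $U_T^A\in\Xi_\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
The pairs of the core and the states $X_{t-1}$, $t\in T$, are $\cG$-measurable. Thus $Y_T\mapsto U_T^H$ acts coordinatewise, with slopes $\hat f_H\asymp1$. By Lemma \ref{lem:rigid}(a) and \eqref{eq:deriv}, the difference $U_T^A-U_T^H$ is bounded by $CL\eps$ and is $\Ot(\gamma)$-Lipschitz. This gives (a), with the statement about the range following from the Poincar\'e--Miranda theorem.

Let $\nu_t$ be the conditional density of $Y_t$. On the preimage of $\Xi_\sigma$, it varies by $\Ot(\eps)$, by Lemma \ref{lem:chain}(a). There $\hat f_H$ varies by $\Ot(\eps/h_0)=\Ot(\gamma)$. By a change of variables, the density of $U_T^A$ on $\Xi_\sigma$ is
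\[
\prod_{t\in T}\frac{\nu_t(y_t^\sigma)}{\hat f_H(y_t^\sigma|X_{t-1})}+\Ot(\gamma).
\]
The quantity $g_\sigma$ is an average of this density in the case $A=H$. This proves (b).

For (c), let $S_j^*$ be the value of $S_j^H$ at $Y_T=y^\sigma$. It is $\cG$-measurable. By (a) and \eqref{eq:deriv}, $S_j^{A'}=S_j^*+\Ot(\eps/h)$ on the preimage of $\Xi_\sigma$. It therefore suffices to exclude an event $\{|S_j^*-q|\le\Ot(\gamma)\}$. Now $S_j^*=|\hat F_H(Y_j|x^*)-1/2|$, where $x^*$ depends only on the core and on variables before time $j$. No pair of the core contains $Y_j$. Since $\hat f_H\ge c$, integrating over $Y_j$ bounds the probability of this event by $\Ot(\gamma)$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:flat}}

For $s<N$, let $E_s=\{R_N=r,\ R_s=r+1\}$ and $E_s'=\{R_N=r+1,\ R_s=r\}$. Ties are negligible, so it suffices to show that
\begin{equation}\label{eq:swap}
\sum_{s<N}|\PP(E_s)-\PP(E_s')|=\Ot(\gamma/N).
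\end{equation}
The lemma then follows from $\gamma\le N^{-2a}$.

Use the core $H(\{s,N\})$, and let $q_r$ be its $r$th smallest score. By Lemma \ref{lem:rigid}(c), both events force $S_s$ and $S_N$ into an open interval $G$ centered at $q_r$, of deterministic length $\Ot(1/N)$. Moreover $G\subset[q-\lambda,q+\lambda]$.

If $s\ge N-p$, apply Lemma \ref{lem:local}(b),(c) with $T=\{N\}$ and $j=s$. Each of the two events has probability $\Ot(\gamma/N)$, and there are only $p$ such indices $s$.

If $s<N-p$, take $T=\{s,N\}$ and condition on $\cG$. The set $\{S_s,S_N\in G\}$ is the union of four squares in the plane of $(U_s,U_N)$. Each has conditional probability $\Ot(N^{-2})$. The exceptional events of Lemma \ref{lem:local}(c), for $j=s+1,\ldots,s+p$, therefore contribute $\Ot(\gamma/N^2)$.

Outside these events, fix one square. By continuity, each of $S_{s+1},\ldots,S_{s+p}$ stays on one side of $G$ throughout the square. By \eqref{eq:deriv} and Lemma \ref{lem:local}(a), every score with index outside $\{s,\ldots,s+p,N\}$ varies by $\Ot(\gamma/N)$. Project the $N-2$ scores other than $S_s,S_N$ onto the closure of $G$. Let $\zeta_1,\zeta_2$ be the $r$th and $(r+1)$th smallest projected values. Both vary by $\Ot(\gamma/N)$ over the square. Apart from ties, on the square,
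\[
E_s=\{\zeta_1<S_N<S_s<\zeta_2\},\qquad E_s'=\{\zeta_1<S_s<S_N<\zeta_2\}.
\]
Freezing $\zeta_1,\zeta_2$ at the center of the square changes each area by $\Ot(\gamma/N^2)$ and produces two triangles of equal area. The density is constant on the square up to $\Ot(\gamma)$. Hence $|\PP(E_s)-\PP(E_s')|=\Ot(\gamma/N^2)$. Summing over $s$ proves \eqref{eq:swap}. \qed

\subsubsection{The mean effect of deleting a block}

\begin{lemma}\label{lem:block}
Let $B=\{e+1,\ldots,e+L\}\subset I$ and $A=I\setminus B$. Let $t\in I$ satisfy $t=e$ or $t>e+3L$. Then
\[
\EE\phi(R_t)-\EE\phi\big(R_t^A+(1-\alpha)L\big)=-\Gamma_t\one\{t=e\}+\Ot\Big(\frac1{mN}\Big).
\]
\end{lemma}

\begin{proof}
Use the core $H=H(\{e,t\})$. Write $S^\circ=S_t^A$, and define
\begin{align*}
\mathcal R(v)&=\#\{j\in I\setminus\{t\}:S_j<v\},\\
\mathcal R^\circ(v)&=\#\{j\in A\setminus\{t\}:S_j^A<v\}+(1-\alpha)L,\\
\chi(v)&=\phi'\big(\#\{j\in H:S_j^H<v\}\big).
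\end{align*}
The left side of the lemma is $\Delta_1+\Delta_2$, where
\[
\Delta_1=\EE[\phi(\mathcal R(S_t))-\phi(\mathcal R(S^\circ))],\qquad
\Delta_2=\EE[\phi(\mathcal R(S^\circ))-\phi(\mathcal R^\circ(S^\circ))].
\]

Let $\Lambda=[q-mL^{12}/N,\ q+mL^{12}/N]$. Its length is $o(\lambda)$. By Lemma \ref{lem:rigid}(c), in every variation fewer than $k-3m$ scores lie below a point to the left of $\Lambda$, and at least $k+3m$ lie below a point to its right. Thus $\phi\circ\mathcal R$ and $\phi\circ\mathcal R^\circ$ equal $1$ to the left of $\Lambda$ and $0$ to its right, and $\chi$ vanishes outside $\Lambda$. In particular, $\|\chi\|_1=\int|\chi(v)|\,dv=\Ot(1/N)$.

\step{Step 1. Linearize the change in a score.}
For $j\in A$, we have the identity
\[
U_j-U_j^A=\frac1{D}\sum_{i\in B}\omega_i(X_{j-1})\Big\{K\Big(\frac{Y_j-Y_i}{h_0}\Big)-U_j^A\Big\},
\]
where $D=D_I(X_{j-1})$ for MDCP and $D=D_{I\setminus\{j\}}(X_{j-1})$ for PMDCP. For any core, Lemma \ref{lem:rigid}(a) therefore gives
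\begin{equation}\label{eq:lin}
U_j-U_j^A=d_j+\Ot(\eps^2),\qquad d_j=\sum_{i\in B}d_{j,i}=O(L\eps).
\end{equation}
We use this for $j=t$ with the core $H$, and for $j\in H$ with the core $H(\{e,t,j\})$. In both cases $d_j$ is $\Ot(\gamma)$-Lipschitz in $Y_t$ and in $Y_j$.

For these $j$, let $\Omega_j$ be the event that $X_{i-1}\sim X_{j-1}$ for some $i\in B$ and some value of $Y_t$. It depends on neither $Y_t$ nor $Y_j$. Outside it, $U_j=U_j^A$ and $d_j=0$.

The relation $X_{i-1}\sim X_{j-1}$ consists of $p$ constraints $|Y_{i-l}-Y_{j-l}|\le h$, each with a different later variable. By successive conditioning, it has probability at most $Ch^p$. At most one of the constraints involves $Y_t$, so $\PP(\Omega_j)=\Ot(h^{p-1})$. By \eqref{eq:scales},
\begin{equation}\label{eq:Omega}
\eps\gamma\,\PP(\Omega_j)=\Ot(\gamma/(Nh))=\Ot(\theta/N).
\end{equation}

\step{Step 2. The change in the score at time $t$.}
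Apply Lemma \ref{lem:local} with $T=\{t\}$. The integrand of $\Delta_1$ vanishes unless $U_t^A\in\Xi_+\cup\Xi_-$. Fix a sign $\sigma$. Let $\psi$ and $d^\sigma$ be the function $\phi\circ\mathcal R$ and the number $d_t$, both evaluated at $Y_t=y^\sigma$. They are $\cG$-measurable.

First freeze those of $S_{t+1},\ldots,S_{t+p}$ that appear in $\mathcal R$ at their values for $Y_t=y^\sigma$. Outside the exceptional events of Lemma \ref{lem:local}(c), these scores stay on one side of $\Lambda$, so $\phi\circ\mathcal R$ does not change. On the exceptional events, it changes by at most $(C/m)\one_\Lambda$. Since $S_t$ and $S^\circ$ have bounded conditional densities on $\Lambda$, freezing costs $\Ot(\gamma/N)$ in expectation.

As $U_t^A$ ranges over $\Xi_\sigma$, the other scores in $\mathcal R$ vary by $\Ot(\eps\gamma)$, by \eqref{eq:deriv}. Also $S_t=S^\circ+\sigma d^\sigma+\Ot(\eps\gamma)$, by \eqref{eq:lin}. So for some $\eta=\Ot(\eps\gamma)$, the integrand at $S^\circ=v$ lies between
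\[
\psi(v+\sigma d^\sigma+\eta)-\psi(v-\eta)\quad\text{and}\quad\psi(v+\sigma d^\sigma-\eta)-\psi(v+\eta).
\]
The function $\psi$ decreases from $1$ to $0$ within $\Lambda$. Hence $\psi(v+u)-\psi(v)$ has constant sign and integrates over $v$ to $-u$. By Lemma \ref{lem:local}(b), the conditional contribution of $\Xi_\sigma$ is
\[
-\sigma g_\sigma d^\sigma+\Ot(\eps\gamma)\one_{\Omega_t}=-\sigma\,\EE[J_t^\sigma d_t|\cG]+\Ot(\eps\gamma)\one_{\Omega_t}.
\]
Using \eqref{eq:Omega}, we obtain
\[
\Delta_1=-\sum_\sigma\sigma\sum_{i\in B}\EE[J_t^\sigma d_{t,i}]+\Ot(\theta/N).
\]
For $i\in B$, the pair $Z_t$ and the core are $\cF_i$-measurable, and so is $J_t^\sigma$. If $X_{i-1}$ does not contain $Y_t$, then \eqref{eq:center2} and $g_\sigma\le C$ bound the $i$th term by $C\eps h\cdot h^p=Ch/N$. The state $X_{i-1}$ contains $Y_t$ only when $t=e$ and $i\le t+p$. Therefore
\[
\Delta_1=-\Gamma_t\one\{t=e\}+\Ot(\theta/N).
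\]

\step{Step 3. Expand in the rank.}
By Lemma \ref{lem:rigid}(b), the counts $\mathcal R$, $\mathcal R^\circ$ and the count defining $\chi$ differ by $\Ot(1)$. Also $\PP(S^\circ\in\Lambda)=\Ot(m/N)$. Taylor's formula and $|\phi''|\le C/m^2$ give
\begin{equation}\label{eq:taylor}
\Delta_2=\sum_{i\in B}\EE\big[\chi(S^\circ)\big(\one\{S_i<S^\circ\}-(1-\alpha)\big)\big]+\sum_{j\in A\setminus\{t\}}\EE[\chi(S^\circ)\delta_j]+\Ot\Big(\frac1{mN}\Big),
\end{equation}
where $\delta_j=\one\{S_j<S^\circ\}-\one\{S_j^A<S^\circ\}$.

\step{Step 4. The scores of the block.}
Fix $i\in B$. When $S^\circ\in\Lambda$,
\[
\one\{V_i<v_0-Ch\}\le\one\{S_i<S^\circ\}\le\one\{V_i<v_0+Ch\}.
\]
As $U_t^A$ ranges over $\Xi_\sigma$, the oracle score $V_i$ varies by $\Ot(\eps)=o(h)$. By Lemma \ref{lem:local}(b), after enlarging $C$, the expectation $\EE[|\chi(S^\circ)|\one\{S_i<S^\circ\}]$ lies between the two quantities
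\[
\sum_\sigma\EE\big[\|\chi\|_1J_t^\sigma\one\{V_i<v_0\pm Ch\}\big]\pm\Ot(\gamma/N).
\]
The factor $\|\chi\|_1J_t^\sigma$ is $\cF_i$-measurable, and $\PP(V_i<v_0\pm Ch\,|\,\cF_i)=1-\alpha+O(h)$. In the same way,
\[
\EE|\chi(S^\circ)|=\sum_\sigma\EE[\|\chi\|_1J_t^\sigma]+\Ot(\gamma/N)=\Ot(1/N).
\]
Since $\chi\le0$, the first sum in \eqref{eq:taylor} is $\Ot(h/N)$.

\step{Step 5. The scores that cross the threshold.}
For the $j$th term of the second sum, pass to the core $H(\{e,t,j\})$. Let $\chi_j$ be the corresponding version of $\chi$. Lemma \ref{lem:rigid}(b) gives $|\chi-\chi_j|=\Ot(m^{-2})\one_\Lambda$ and $\sum_j|\delta_j|\le L^5$. So replacing $\chi$ by $\chi_j$ in all terms costs $\Ot(1/(mN))$. In the rest of the proof, $q$, $J$, $d$ and $\Xi$ refer to the new core.

Suppose that $j\notin H$. A nonzero value of $\chi_j(S^\circ)\delta_j$ requires $|S_j^A-q|\le\lambda$. By Lemma \ref{lem:local}(b),(c) with $T=\{t\}$, the term is $\Ot(\gamma/N)$. There are $O(L)$ such terms.

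Suppose that $j\in H$, and take $T=\{t,j\}$. The integrand vanishes unless $(U_t^A,U_j^A)$ lies in one of the four boxes $\Xi_\sigma$. On such a box, \eqref{eq:lin} gives $S_j=S_j^A+\sigma_jd^\sigma+\Ot(\eps\gamma)$, where $d^\sigma$ is the value of $d_j$ at $Y_T=y^\sigma$. For fixed $S^\circ\in\Lambda$, the integral of $\delta_j$ over $S_j^A$ is therefore $-\sigma_jd^\sigma+\Ot(\eps\gamma)$, and the integral of $|\delta_j|$ is $\Ot(\eps)$. Now integrate over $S^\circ$, using Lemma \ref{lem:local}(b) and $\int\chi_j=-\|\chi_j\|_1$. This yields
\[
\EE[\chi_j(S^\circ)\delta_j|\cG]=\sum_\sigma\sigma_j\|\chi_j\|_1\,\EE[J_t^{\sigma_t}J_j^{\sigma_j}d_j|\cG]+\Ot(\eps\gamma/N)\one_{\Omega_j}.
\]
By \eqref{eq:Omega}, the expected remainders sum over $j$ to $\Ot(\theta/N)$.

For $i\in B$, the pairs $Z_t$ and $Z_j$ and the new core are $\cF_i$-measurable. Hence \eqref{eq:center2} gives, up to a negligible error,
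\[
\big|\EE\big[\|\chi_j\|_1J_t^{\sigma_t}J_j^{\sigma_j}d_{j,i}\big]\big|\le\Ot(\eps h/N)\,\EE\big[J_t^{\sigma_t}J_j^{\sigma_j}\one\{X_{i-1}\sim X_{j-1}\}\big].
\]
The variables in $Z_j$ do not occur in $Z_t$, in $X_{i-1}$ or in the new core. Integrate first over $Z_j$ and then over $Y_t$, using Lemma \ref{lem:chain}(a) and $\hat f\ge c$. This bounds the last expectation by $Ch^p$. The sum over $i\in B$ and $j\in H$ is thus $\Ot(\eps h^{p+1})=\Ot(h/N)$.

Since $h\le\theta\le1/m$, Steps 3 to 5 give $\Delta_2=\Ot(1/(mN))$. Together with Step 2, this proves the lemma.
\end{proof}

\end{document}
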